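# On Consistency of Gradient Expected Sarsa(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Expected Sarsa(λ), or GES(λ), converges off-policy where the semi-gradient update diverges. We ask whether its limit is the value function once the features can approximate every function. If importance ratios are at most $\rho$, this holds on all problems if and only if $\lambda=1$ or $\gamma^2\rho<1$. Whenever $\gamma^2\rho>1$, it fails even for the standard Gaussian kernel. We give a uniformly ergodic problem with rewards in $[0,1]$ on which, for every $\lambda<1$, the averaged estimate converges almost surely to a negative function. This limit is a second solution of the Bellman equation, built from past rewards instead of future ones. One instance has $\gamma=0.99$ and a behavior policy that follows the target 97% of the time. Finally, one extra term in the update makes policy-value estimates consistent for every $\gamma$ and $\rho$, provided $\gamma^2\lambda^2\rho<1$.

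## 1 Introduction

Yang et al. (2021) show that semi-gradient Expected Sarsa(λ) is unstable on a two-state problem whose feature doubles under the target policy. They propose GES(λ), a primal-dual method for finding the TD fixed point. With finitely many features, that point can be far from the value function (Kolter 2011).

One expects the gap to close as features are added. When their span is dense, the projection in the objective disappears, and the algorithm minimizes the full Bellman error. This raises three questions: 1) does GES(λ) then learn the value function; 2) if not, what does it learn; 3) can the update be repaired?

**Main Results.** Theorem 1 answers the first question with a necessary and sufficient condition. Theorem 2 answers the second on a continuous version of the doubling example, where we find the wrong limit in closed form. Proposition 1 shows that TD fixed points of growing finite feature sets can have the same limit. Theorem 3 gives the repair.

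The common tool is Theorem 4, a pathwise bound for the unprojected stochastic algorithm on one trajectory. It allows infinitely many features, a singular key matrix and traces of infinite variance.

### Notations

We write $\|\cdot\|$ for the norm of $\ell^2$, and $\|\cdot\|_\xi$ and $\langle\cdot,\cdot\rangle_\xi$ for the norm and inner product of $L^2(\xi)$. The norm of $L^2(\mathbb R,dx)$ is $\|\cdot\|_2$. The *spectrum* of a function $f$ is the support of its Fourier transform $\hat f$. Constants $C$ may change from line to line. In almost sure statements they may depend on the trajectory, but never on time.

**Fact 1** (Steinwart, Hush and Scovel 2006; Wendland 2005, Theorem 10.12). *The functions $\varphi_j(x)=e^{-x^2/2}x^j/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of the reproducing kernel Hilbert space $\mathcal H$ of the kernel $e^{-(x-x')^2/2}$. This space consists of the continuous $f\in L^2(dx)$ for which*
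$$\|f\|_{\mathcal H}^2=\mathrm{const}\cdot\int|\hat f(\zeta)|^2e^{\zeta^2/2}\,d\zeta<\infty .$$

Consequently $\mathcal H$ is dense in $L^2(dx)$, and $\|f\|_{\mathcal H}\le Ce^{B^2/4}\|f\|_2$ when $f$ has spectrum in $[-B,B]$.

## 2 Preliminary

**Off-Policy Evaluation.** The state space is standard Borel, the action set is finite, $R_{t+1}=R(S_t,A_t)$ and $\gamma\in(0,1)$. A behavior policy $\mu$ generates $X_t=(S_t,A_t)$ from an arbitrary initial state. Let $P^\mu$ and $P^\pi$ be the state-action transition operators of $\mu$ and of the target policy $\pi$. The value function $q^\pi$ is the unique *bounded* solution of $q=R+\gamma P^\pi q$. It is approximated by $Q_\theta=\phi^\top\theta$, where the measurable feature map $\phi$ takes values in $\ell^2$.

**Assumption 1** (Ergodicity). The law of $X_t$ converges to a stationary law $\xi$ in total variation, geometrically and uniformly in $X_0$.

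**Assumption 2** (Boundedness). $|R|\le R_{\max}$, $\|\phi\|\le1$, and $\pi(a|s)\le\rho\,\mu(a|s)$.

**Assumption 3** (Universal Features). The space $\mathcal Q=\{Q_\theta:\theta\in\ell^2\}$ is dense in $L^2(\xi)$.

Let $\Pi$ be the orthogonal projection onto the closure of $\mathcal Q$. Assumption 3 says that $\Pi=I$.

**The Key Operator.** Put
$$K_\lambda=(I-\gamma\lambda P^\pi)^{-1}(I-\gamma P^\pi)=I-\gamma(1-\lambda)(I-\gamma\lambda P^\pi)^{-1}P^\pi .\tag{1}$$
Since $(P^\pi g)^2\le\rho P^\mu (g^2)$, we have $\|P^\pi g\|_\xi\le\sqrt\rho\,\|g\|_\xi$. In particular $P^\pi$ respects $\xi$-null sets, so $K_\lambda$ is invertible on $L^\infty(\xi)$. If $\gamma\lambda\sqrt\rho<1$, then
$$\|I-K_\lambda\|_\xi\le\frac{(1-\lambda)\gamma\sqrt\rho}{1-\lambda\gamma\sqrt\rho}.\tag{2}$$

The $\lambda$-Bellman residual is
$$\Delta_\theta=(I-\gamma\lambda P^\pi)^{-1}(R+\gamma P^\pi Q_\theta-Q_\theta)=K_\lambda(q^\pi-Q_\theta).$$
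Define $A$ and $b$ by $A\theta+b=\mathbb E_\xi[\phi\Delta_\theta]$, and let $M=\mathbb E_\xi[\phi\phi^\top]$. With finitely many features, $A$ is the key matrix of Yang et al. The TD fixed point is then the $Q\in\mathcal Q$ satisfying
$$\langle f,K_\lambda Q\rangle_\xi=\langle f,K_\lambda q^\pi\rangle_\xi\qquad\text{for all }f\in\mathcal Q.\tag{3}$$

**Gradient Expected Sarsa(λ).** Let $\phi_t=\phi(X_t)$, $\bar\phi_t=\sum_a\pi(a|S_t)\phi(S_t,a)$ and $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$. Starting from $\theta_0=\omega_0=e_{-1}=0$, the updates are
$$\begin{aligned}
e_t&=\gamma\lambda\rho_te_{t-1}+\phi_t,\qquad \delta_t=R_{t+1}+(\gamma\bar\phi_{t+1}-\phi_t)^\top\theta_t,\\
\omega_{t+1}&=\omega_t+\beta_t(e_t\delta_t-\phi_t\phi_t^\top\omega_t),\\
\theta_{t+1}&=\theta_t-\alpha_t(\gamma\bar\phi_{t+1}-\phi_t)e_t^\top\omega_t .
\end{aligned}\tag{4}$$
Fix $\kappa\in(1,2]$ with $(\gamma\lambda)^\kappa\rho^{\kappa-1}<1$. Any $\kappa$ close enough to $1$ qualifies. Throughout, the step-sizes are
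$$\alpha_t=\alpha_0(t+1)^{-\sigma},\qquad\beta_t=\eta\alpha_t,\qquad 1/\kappa<\sigma<1,\tag{5}$$
with arbitrary $\alpha_0,\eta>0$. As in Appendix E of Yang et al., the output is the weighted average:
$$\tau_T=\sum_{t<T}\alpha_t,\qquad\bar\theta_T=\frac1{\tau_T}\sum_{t<T}\alpha_t\theta_t,\qquad\bar Q_T=Q_{\bar\theta_T}.$$

## 3 Gradient Expected Sarsa(λ) with Universal Features

**Definition 1** (Consistency). GES(λ) is consistent on a problem if $\|\bar Q_T-q^\pi\|_\xi\to0$ almost surely.

**Theorem 1** (Consistency Criteria). *Fix $\gamma$, $\rho\ge1$, $\lambda\in[0,1]$ and step-sizes (5). GES(λ) is consistent on every problem satisfying Assumptions 1–3 if and only if*
$$\lambda=1\quad\text{or}\quad\gamma^2\rho<1 .$$

The proof is in Appendix C. Its main ingredient is the following example.

**Example 1.** Let $\gamma^2\rho>1$. Choose $\Lambda>1$, $\epsilon>0$ and integers $m,k$ such that $D=\log(1/\gamma)/\log\Lambda$ is not an integer and
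$$\epsilon\le D<2m,\qquad 2(D+\epsilon)<2k-1,\qquad\Lambda^{2k-1}\le\rho,\qquad\Lambda^4<1+\frac{2\epsilon}{2D+1}.\tag{6}$$
Such a choice exists. Take $\vartheta\in(0,1]$ with $\gamma^{-2(1+\vartheta)}<\rho$, put $\epsilon=\vartheta D$, and take the least $k$ allowed by the second condition. Then $\Lambda^{2k-1}\le\Lambda^2\gamma^{-2(1+\vartheta)}$. As $\Lambda\downarrow1$ we have $D\to\infty$, so the last two conditions eventually hold.

The state is $x\in\mathbb R$. Let $d(x)\propto(1+x^2)^{-k}$ be a probability density.

- Action `right` pays $r(x)=\sin^{2m}x$ and moves to $\Lambda x$.
- Action `left` pays $0$ and redraws the state from the density $\nu(x)=\big(\rho d(x)-\Lambda^{-1}d(x/\Lambda)\big)/(\rho-1)$.
- The policies are $\pi(\texttt{right}|x)=1$ and $\mu(\texttt{right}|x)=1/\rho$.
- Each action has its own copy of the Gaussian features $(\varphi_j)_{j\ge0}$.

We have $0\le\nu\le Cd$, because $\Lambda^{-1}d(x/\Lambda)\le\Lambda^{2k-1}d(x)$. The density $d$ is stationary under $\mu$, and the redraws make the chain uniformly ergodic. By Fact 1, Assumptions 1–3 hold.

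On the action `right`, the Bellman equation reads $v(x)=r(x)+\gamma v(\Lambda x)$. Two of its solutions are
$$v^\pi(x)=\sum_{n\ge0}\gamma^n r(\Lambda^nx),\qquad\tilde v(x)=-\sum_{n\ge1}\gamma^{-n}r(\Lambda^{-n}x).\tag{7}$$
The first is $q^\pi(x,\texttt{right})$. The second series converges locally uniformly, with all its derivatives, because $r$ vanishes to order $2m$ at $0$ and $\gamma\Lambda^{2m}>1$.

The difference $u=v^\pi-\tilde v$ is continuous, is positive for $x\neq0$, and satisfies $u(\Lambda x)=\Lambda^Du(x)$. Hence $\tilde v$ is unbounded, and
$$-C|x|^D\le\tilde v(x)<0\le v^\pi(x)\qquad(x\ne0).\tag{8}$$
Set $\tilde q(\cdot,\texttt{right})=\tilde v$ and $\tilde q(\cdot,\texttt{left})=\gamma\int\tilde v\,\nu\,dx$. Then $\tilde q$ lies in $L^2(\xi)$ and solves the full Bellman equation.

**Theorem 2** (Convergence to the Wrong Solution). *In Example 1, let $\lambda\in[0,1)$ and*
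$$c_1=\frac12\Big(\Lambda^{-4}-\frac{2D+1}{2D+1+2\epsilon}\Big)>0 .$$
*Almost surely, for every $Y<\infty$ and every $a<(1-\sigma)c_1$,*
$$\sup_{|x|\le Y}\big|\bar Q_T(x,\texttt{right})-\tilde v(x)\big|=O(T^{-a}).$$

The proof is in Appendix B. By (8), the limit is worse than the initial guess $0$ at every $x\neq0$. The unaveraged estimates cannot converge to $v^\pi(x)$ there either, since their averages would then do so.

**Remark 1.** Conditions (6) hold for
$$\gamma=0.99,\quad\mu(\texttt{right}|x)=0.97,\quad\Lambda=1.01,\quad r(x)=\sin^2x,\quad k=2,\quad\epsilon=0.4 .$$
The exponent $\sigma=3/4$ satisfies (5) for every $\lambda\in[0,1]$, with $\kappa=1.4$. So the same data, features and step-sizes give $v^\pi$ at $\lambda=1$ and $\tilde v$ at every $\lambda<1$. Heavy-tailed traces are not the cause, since the traces are bounded for $\lambda\le0.97$.

For fixed $T$, the run using the first $p$ Gaussian features tends to the run using all of them as $p\to\infty$. Theorem 2 therefore describes the limit $p\to\infty$ followed by $T\to\infty$. The opposite order can fail as well, for suitably chosen features.

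**Proposition 1.** *In Example 1, fix $\lambda<1$. There are nested finite-dimensional spaces $\mathcal V_n\subset\mathcal Q$, with union dense in $L^2(\xi)$, whose key matrices are nonsingular and whose TD fixed points converge to $\tilde q$ in $L^2(\xi)$.*

## 4 Penalized Gradient Expected Sarsa(λ)

Boundedness distinguishes $q^\pi$ from $\tilde q$, but (4) never uses it. Let $\mathrm{clip}$ be the projection onto $[-V,V]$, and let $\mathrm{ex}(y)=y-\mathrm{clip}(y)$. We add the convex penalty $\frac12\|\mathrm{ex}(Q_\theta)\|_\xi^2$, which vanishes at $q^\pi$ when $V\ge R_{\max}/(1-\gamma)$.

> **Algorithm 1: PGES(λ).** Compute $e_t$, $\delta_t$ and $\omega_{t+1}$ as in (4), and set
> $$\theta_{t+1}=\theta_t-\alpha_t\Big[(\gamma\bar\phi_{t+1}-\phi_t)e_t^\top\omega_t+\phi_t\,\mathrm{ex}(\phi_t^\top\theta_t)\Big].$$
> Output $\mathrm{clip}(\bar Q_T)$.

The new term needs no extra memory. Taking $V=\infty$ recovers GES(λ).

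**Theorem 3.** *Suppose Assumptions 1–3 hold, $R_{\max}/(1-\gamma)\le V<\infty$, and $\gamma^2\lambda^2\rho<1$. Let $\xi_S$ be the state marginal of $\xi$. Almost surely, PGES(λ) satisfies the following.*

*(I) For every initial state law $d_0\ll\xi_S$,*
$$\mathbb E_{s\sim d_0,\,a\sim\pi}\big[\mathrm{clip}(\bar Q_T(s,a))\big]\to\mathbb E_{s\sim d_0,\,a\sim\pi}\big[q^\pi(s,a)\big].$$

*(II) If the next-state law is absolutely continuous with respect to $\xi_S$ for $\xi$-almost every $(s,a)$, then $\|\bar Q_T-q^\pi\|_\xi\to0$.*

The proof is in Appendix C.

**Remark 2.** The choice $\lambda=0$ is allowed for every $\gamma$ and $\rho$. We do not assume that $q^\pi\in\mathcal Q$, that $\mathcal Q$ is closed under Bellman backups, or that occupancy ratios are square-integrable. Part (I) applies to the instance of Remark 1 for all $\lambda\le0.99$. Part (II) does not, because `right` is deterministic.

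## 5 Finite-Time Performance Analysis

The next bound compares the algorithm with every parameter at once. It holds at every $T$, with a random constant that we do not estimate.

**Theorem 4.** *Suppose Assumptions 1–2 hold, and let $\lambda\in[0,1]$ and $V\le\infty$. Define*
$$\mathcal E_T^2=\inf_\theta\Big\{\frac{1+\|\theta\|^2}{\tau_T}+\|\Pi\Delta_\theta\|_\xi^2+\|\mathrm{ex}(Q_\theta)\|_\xi^2\Big\}.$$
*Almost surely there is $C<\infty$ such that, for all $T\ge1$ and all $y\in\ell^2$,*
$$\|\bar\theta_T\|\le C\mathcal E_T\sqrt{\tau_T},\qquad\|\mathrm{ex}(\bar Q_T)\|_\xi\le C\mathcal E_T,\tag{9}$$
$$\big|\langle Q_y,\Delta_{\bar\theta_T}\rangle_\xi\big|\le C\mathcal E_T\big(\|Q_y\|_\xi+\|y\|/\sqrt{\tau_T}\big).\tag{10}$$

The proof is in Appendix A.

**Remark 3** (Why $\tilde v$ is selected). The frequencies in $v^\pi$ are unbounded, while those in $\tilde v$ are bounded. Cutting $\tilde v$ off far from the origin therefore costs only a polynomial Gaussian norm, and this makes $\mathcal E_T$ polynomially small. Bounds (9) and (10) then force the Bellman residual to vanish together with its first $2m$ derivatives. The only solution with that much smoothness is $\tilde v$.

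**Remark 4** (Ridge regularization does not help). The saddle point of
$$(A\theta+b)^\top\omega-\tfrac12\omega^\top M\omega+\tfrac1{2\tau}\big(\|\theta\|^2-\|\omega\|^2\big)$$
also converges to $\tilde v$ in Example 1 as $\tau\to\infty$, for every $\lambda<1$ (Appendix B.2). The failure thus persists with exact expectations.

## 6 Related Works

| Work | Setting | Conclusion |
|---|---|---|
| Yu 2017; Liu, Chen and Zhang 2025; Mahadevan et al. 2026 | finitely many features | gradient TD with traces converges |
| Kolter 2011; Amortila, Jiang and Szepesvári 2023 | finitely many features | the fixed point can amplify approximation error |
| Chen and Qi 2022 | data density bounded below, transition density bounded above | Bellman error controls value error |
| You, Molu and Abraham 2025 | linear-quadratic control | many Bellman solutions, with wrong ones found in experiments |
| Theorems 1–3 | universal features, one off-policy trajectory | exact criterion, proved wrong limit, repair |

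Kolter's example is the closest negative result. It amplifies a nonzero approximation error through a nearly singular key matrix. Example 1 is one fixed problem with zero approximation error, and its wrong limit has zero Bellman error.

Among nonparametric methods, Farahmand et al. (2016) bound the Bellman error of regularized estimators. Koppel et al. (2017) analyze kernel gradient TD for value functions inside the kernel space, and Duan, Wang and Wainwright (2021) treat on-policy data. Theorem 2 shows that the density conditions of Chen and Qi cannot simply be replaced by bounded importance ratios. Contraction conditions like $\gamma^2\rho<1$ are classical (Bertsekas and Yu 2009). The main content of Theorem 1 is that this one is necessary for every $\lambda<1$.

Forward and backward solutions like (7) are familiar in economics (Blanchard 1979). Ebrahimi Kahou et al. (2024) show that minimum-norm kernel methods select the non-explosive solution in a class of models indexed by time. They ask whether the same happens for functions of the state. Example 1 is a negative instance, since $\gamma^n\tilde v(\Lambda^nx)\to-u(x)\ne0$ for $x\ne0$. To our knowledge, it is the first proof that a TD method with a standard universal kernel converges to a wrong solution.

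The expanding dynamics descend from Tsitsiklis and Van Roy (1996) and Touati et al. (2018). The function $u$ is of Weierstrass–Mandelbrot type (Berry and Lewis 1980), and Wang, Herbert and Gao (2023) connect expanding dynamics with rough value functions. Appendix A combines the saddle-point argument of Nemirovski et al. (2009) and Liu et al. (2015) with the Poisson-equation method of Benveniste, Métivier and Priouret (1990). Restricting estimates to $[-V,V]$ is standard in batch methods.

## 7 Conclusion

With universal features and $\lambda<1$, GES(λ) is guaranteed to learn the value function exactly when $\gamma^2\rho<1$. Beyond that threshold it can converge to an answer of the wrong sign. A penalty on impossible values restores consistent policy evaluation. We report no experiments and do not claim that the exponent in Theorem 2 is sharp.

## Appendix A: Proof of Theorem 4

Give the pairs $z=(\theta,\omega)$ the inner product $\theta^\top\theta'+\eta^{-1}\omega^\top\omega'$ and the associated norm. With $\hat A_t=e_t(\gamma\bar\phi_{t+1}-\phi_t)^\top$, the algorithm is $z_{t+1}=z_t+\alpha_tF_t(z_t)$. The field $F_t$ and its mean field $F$ are
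$$\begin{aligned}
F_t(z)&=\Big(-\hat A_t^\top\omega-\phi_t\,\mathrm{ex}(\phi_t^\top\theta),\ \ \eta(\hat A_t\theta+e_tR_{t+1}-\phi_t\phi_t^\top\omega)\Big),\\
F(z)&=\Big(-A^\top\omega-\mathbb E_\xi[\phi\,\mathrm{ex}(Q_\theta)],\ \ \eta(A\theta+b-M\omega)\Big).
\end{aligned}$$
Put $n_t=\alpha_t(F_t-F)(z_t)$ and $N_T=1+\max_{t\le T}\|z_t\|$.

### A.1: The Noise

**Lemma 1.** *Almost surely, for all $T$,*
$$\Big\|\sum_{t<T}n_t\Big\|\le CN_T,\qquad\sum_{t<T}\Big(2\langle n_t,z_t\rangle+\|z_{t+1}-z_t\|^2\Big)\le\frac{N_T^2}{12}+C .$$

*Proof.* **Step 1: traces.** Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$ and $\ell_t=1+\|e_t\|$. Both $z_t$ and $\ell_t$ are $\mathcal F_t$-measurable, and $\ell_{t+1}\le(2+\rho)\ell_t$.

A product of $j$ consecutive ratios has mean $1$ and is at most $\rho^j$. Its $\kappa$-th moment is therefore at most $\rho^{(\kappa-1)j}$. Minkowski's inequality and the choice of $\kappa$ give $\sup_t\mathbb E\ell_t^\kappa<\infty$, so $\sum_t(\alpha_t\ell_t)^\kappa$ has finite mean. Since $\kappa\le2$, almost surely
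$$\sum_t\alpha_t^2\ell_t^2<\infty,\qquad\sum_t(\alpha_t-\alpha_{t+1})\ell_t<\infty.\tag{11}$$

**Step 2: Poisson equation.** For a bounded scalar or $\ell^2$-valued function $h$, expanding the trace gives
$$\begin{aligned}\mathbb E[e_{t+n}h(X_{t+n})^\top\mid\mathcal F_t]={}&(\gamma\lambda)^ne_t\,\big((P^\pi)^nh\big)(X_t)^\top\\&+\sum_{j<n}(\gamma\lambda)^j(P^\mu)^{n-j}\big[\phi\,((P^\pi)^jh)^\top\big](X_t).\end{aligned}$$
By Assumption 1, this differs from $\sum_{j\ge0}(\gamma\lambda)^j\mathbb E_\xi[\phi((P^\pi)^jh)^\top]$ by at most $C\ell_t\varrho^n$, for some $\varrho<1$. The choices $h=(\gamma P^\pi-I)\phi$ and $h=R$ give the limits $A$ and $b$. The remaining terms of $F_t$ depend on the trajectory only through $X_t$, so Assumption 1 applies to them directly. Hence, for fixed $z$, the series
$$W_t(z)=\sum_{n\ge0}\big(\mathbb E[F_{t+n}(z)\mid\mathcal F_t]-F(z)\big)$$
converges. Both $\|W_t(0)\|$ and the Lipschitz constant of $W_t$ are at most $C\ell_t$.

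The variables $Z_{t+1}=(F_t-F+W_{t+1}-W_t)(z_t)$ satisfy $\mathbb E[Z_{t+1}|\mathcal F_t]=0$. With $w_t=\alpha_tW_t(z_t)$ and $E_t=w_{t+1}-\alpha_tW_{t+1}(z_t)$, we have
$$n_t=\alpha_tZ_{t+1}+w_t-w_{t+1}+E_t .$$
The norms of $z_{t+1}-z_t$, $w_t$ and $\alpha_tZ_{t+1}$ are each at most $C\alpha_t\ell_tN_t$, and
$$\|E_t\|\le C\big(\alpha_t^2\ell_t^2+(\alpha_t-\alpha_{t+1})\ell_t\big)N_t .$$

**Step 3: summation.** By (11), the martingales $\sum_t\alpha_tZ_{t+1}/N_t$ and $\sum_t\alpha_t\langle Z_{t+1},z_t\rangle/N_t^2$ have finite predictable quadratic variation. They therefore converge almost surely.

Abel summation gives the following fact. If $\sum_tx_t$ converges and $b_t\ge1$ is nondecreasing, then for every $\iota>0$,
$$\Big\|\sum_{t<T}b_tx_t\Big\|\le\iota\, b_{T-1}+C_\iota.\tag{12}$$
Taking $b_t=N_t$ proves the first claim. For the second, use $z_0=0$ to write
$$\sum_{t<T}\langle w_t-w_{t+1},z_t\rangle=-\langle w_T,z_T\rangle+\sum_{t<T}\langle w_{t+1},z_{t+1}-z_t\rangle .$$
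The boundary term is at most $C\alpha_T\ell_TN_T^2$, and $\alpha_T\ell_T\to0$. Each term of the last sum is at most $C\alpha_t^2\ell_t^2N_{t+1}^2$, and so is $\|z_{t+1}-z_t\|^2$. By (11) and (12), with $b_t=N_t^2$ or $N_{t+1}^2$, each contribution is at most $\iota N_T^2+C_\iota$. Take $\iota$ small. ∎

### A.2: The Lyapunov Argument

Fix $z^\circ=(\theta^\circ,0)$, and put $J^\circ=\|\Pi\Delta_{\theta^\circ}\|_\xi^2+\|\mathrm{ex}(Q_{\theta^\circ})\|_\xi^2$. The terms $\omega^\top A\theta$ cancel in $\langle F(z),z-z^\circ\rangle$, which leaves
$$\langle Q_\omega,\Pi\Delta_{\theta^\circ}\rangle_\xi-\|Q_\omega\|_\xi^2-\langle\mathrm{ex}(Q_\theta),Q_\theta-Q_{\theta^\circ}\rangle_\xi .$$
The function $\frac12\mathrm{ex}^2$ is convex with derivative $\mathrm{ex}$. Therefore
$$2\langle F(z),z-z^\circ\rangle\le J^\circ-\|Q_\omega\|_\xi^2-\|\mathrm{ex}(Q_\theta)\|_\xi^2.\tag{13}$$

Let $G_T=\sum_{t<T}\alpha_t\big(\|Q_{\omega_t}\|_\xi^2+\|\mathrm{ex}(Q_{\theta_t})\|_\xi^2\big)$. Expand $\|z_{t+1}-z^\circ\|^2$, sum over $t$, and apply Lemma 1:
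$$\|z_T-z^\circ\|^2+G_T\le H_T:=\|\theta^\circ\|^2+\tau_TJ^\circ+CN_T\|\theta^\circ\|+\frac{N_T^2}{12}+C .$$
Here $C$ does not depend on $\theta^\circ$. Since $H_T$ is nondecreasing, $N_T^2\le3(1+\|\theta^\circ\|^2+H_T)$. Absorbing the terms in $N_T$ and minimizing over $\theta^\circ$ gives
$$N_T^2+G_T\le C\tau_T\mathcal E_T^2 .$$
Jensen's inequality now gives (9). It also gives $\|Q_{\bar\omega_T}\|_\xi\le C\mathcal E_T$ for the weighted average $\bar\omega_T$. Summing the $\omega$-recursion and using Lemma 1 yields
$$\|A\bar\theta_T+b-M\bar\omega_T\|\le CN_T/\tau_T\le C\mathcal E_T/\sqrt{\tau_T}.$$
Taking the inner product with $y$ proves (10). ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

Write $Uf(x)=f(\Lambda x)$. On the `right` component, $P^\pi$ acts as $U$. Note that $\gamma U\tilde v=\tilde v-r$. Constants may depend on $\lambda<1$.

### B.1: Approximating the Backward Solution

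**Lemma 2.** *For each $L\ge1$ there is $\theta_L$ with*
$$\|\theta_L\|\le CL^{D+1/2},\qquad\|\Delta_{\theta_L}\|_\xi\le CL^{-\epsilon}.$$
*Moreover, $Q_{\theta_L}\to\tilde q$ in $L^2(\xi)$ as $L\to\infty$.*

*Proof.* Take a real, even Schwartz function $\chi_0$ with compact spectrum and $\chi_0(0)=1$. Then $\chi=1-(1-\chi_0)^m$ has the same properties, and $1-\chi=O(x^{2m})$. Put $\chi_L=\chi(\cdot/L)$ and $\bar\chi_L=1-\chi_L$. Since $\epsilon<2m$, we have $|\bar\chi_L(x)|\le C|x/L|^\epsilon$.

Define the `right` component of $Q_{\theta_L}$ by
$$v_L=\frac{\chi_L-\lambda U\chi_L}{1-\lambda}\;\tilde v .$$
The partial sums of $\tilde v$ have frequencies in $[-2m,2m]$ and are dominated by $C|x|^D$. Hence $v_L$ has spectrum in an interval independent of $L$, and $\|v_L\|_2\le CL^{D+1/2}$. By Fact 1, the same bound holds in $\mathcal H$.

The identity $\gamma U\tilde v=\tilde v-r$ gives
$$(1-\lambda)(\tilde v-v_L)=(I-\gamma\lambda U)(\bar\chi_L\tilde v)-\lambda\, r\,U\bar\chi_L .$$
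The one-step residual of $v_L$ is $(I-\gamma U)(\tilde v-v_L)$. The function
$$h=(I-\gamma U)(\bar\chi_L\tilde v)=(U\chi_L-\chi_L)\tilde v+r\,U\bar\chi_L$$
is bounded. We may therefore invert $I-\gamma\lambda U$ on bounded functions to obtain
$$(1-\lambda)\Delta_{\theta_L}(\cdot,\texttt{right})=h-\lambda(I-\gamma\lambda U)^{-1}(I-\gamma U)(r\,U\bar\chi_L).$$
The first term is at most $C(1+|x|^D)|x/L|^\epsilon$ in absolute value. The second is at most $C|x/L|^\epsilon$, because $\gamma U$ multiplies $|x|^\epsilon$ by $\gamma\Lambda^\epsilon\le1$. Since $2(D+\epsilon)<2k-1$, both are $O(L^{-\epsilon})$ in $L^2(d)$.

For the other action, $\Delta_{\theta_L}(x,\texttt{left})=a_L-Q_{\theta_L}(x,\texttt{left})$, where
$$a_L=\gamma\int\big(v_L+\lambda\Delta_{\theta_L}(\cdot,\texttt{right})\big)\,\nu\,dx .$$
Dominated convergence gives $v_L\to\tilde v$ in $L^2(d)$. As $\nu\le Cd$, it follows that $a_L\to\gamma\int\tilde v\,\nu\,dx$. Take $Q_{\theta_L}(\cdot,\texttt{left})=a_L\chi_L$. Its norm in $\mathcal H$ is $O(L^{1/2})$, its residual $a_L\bar\chi_L$ is $O(L^{-\epsilon})$ in $L^2(d)$, and it converges to $\tilde q(\cdot,\texttt{left})$. ∎

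### B.2: Proof of Theorem 2

Write $\tau=\tau_T$, which we may assume large, and $c=\epsilon/(2D+1+2\epsilon)$. Then $c_1=c-\frac12(1-\Lambda^{-4})$. Lemma 2 with $L=\tau^{1/(2D+1+2\epsilon)}$ gives $\mathcal E_T\le C\tau^{-c}$.

Let $v$ and $\Delta$ be the `right` components of $\bar Q_T$ and $\Delta_{\bar\theta_T}$, and put
$$\delta=r+\gamma Uv-v=(I-\gamma\lambda U)\Delta,\qquad B=\sqrt{2\log\tau}.$$

**Step 1: low frequencies.** Let $g$ be a real Schwartz function with spectrum in $[-B,B]$. Since $1/d$ is a polynomial, $g/d$ has these properties too. Fact 1 gives $\|g/d\|_{\mathcal H}\le C\sqrt\tau\|g/d\|_2$. Apply (10) to the function equal to $g/d$ on `right` and to $0$ on `left`:
$$\Big|\int g\Delta\,dx\Big|\le C\tau^{-c}\|g/d\|_2 .$$
The same bound holds for $\int g\delta\,dx$. Indeed, $\int g\,U\Delta\,dx=\Lambda^{-1}\int g(\cdot/\Lambda)\Delta\,dx$, and this dilation shrinks the spectrum and changes the weighted norm by a bounded factor.

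Choose a real, even Schwartz function $\psi$ with $0\le\hat\psi\le1$, spectrum in $[-1,1]$, and $\hat\psi=1$ on $[-1/\Lambda,1/\Lambda]$. Put $\psi_B=B\psi(B\,\cdot)$. Taking $g=\psi_B^{(j)}(x-\cdot)$ gives, for $|x|\le Y$ and $j\le2m$,
$$|(\delta*\psi_B)^{(j)}(x)|\le CB^{j+1/2}\tau^{-c}.$$

**Step 2: high frequencies.** For large $B$ we have $r*\psi_B=r$. Frequencies of $\gamma Uv-v$ above $B/\Lambda$ come from frequencies of $v$ above $B/\Lambda^2$. By Cauchy–Schwarz, Fact 1 and (9),
$$\begin{aligned}
|(\delta-\delta*\psi_B)^{(j)}|&\le C\int_{|\zeta|\ge B/\Lambda^2}|\zeta|^j|\hat v(\zeta)|\,d\zeta\\
&\le C\tau^{1/2-c}B^je^{-B^2/(4\Lambda^4)}=CB^j\tau^{-c_1}.
\end{aligned}$$
Together, Steps 1 and 2 give
$$\max_{j\le2m}\ \sup_{|x|\le Y}|\delta^{(j)}(x)|\le CB^{2m+1}\tau^{-c_1}.\tag{14}$$

**Step 3: solving backward.** The error $f=v-\tilde v$ is smooth and satisfies $\gamma Uf-f=\delta$. Differentiating gives
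$$\gamma\Lambda^jf^{(j)}(\Lambda x)-f^{(j)}(x)=\delta^{(j)}(x).$$
Since $D$ is not an integer, $\gamma\Lambda^j\ne1$. Hence $f^{(j)}(0)=\delta^{(j)}(0)/(\gamma\Lambda^j-1)$. For $j=2m$, taking suprema over $|x|\le Y/\Lambda$ gives
$$(\gamma\Lambda^{2m}-1)\sup_{|x|\le Y}|f^{(2m)}|\le\sup_{|x|\le Y}|\delta^{(2m)}|,$$
and the factor on the left is positive. Taylor's formula and (14) yield $\sup_{|x|\le Y}|f|\le CB^{2m+1}\tau^{-c_1}$. Since $\tau_T\asymp T^{1-\sigma}$, the theorem follows. ∎

*Proof of Remark 4.* Take $\eta=1$ and $V=\infty$. The saddle point solves $F(z)=z/\tau$. By (13), for every $\theta^\circ$,
$$\|z\|^2/\tau+\|Q_\omega\|_\xi^2\le\|\theta^\circ\|^2/\tau+J^\circ .$$
Also $A\theta+b-M\omega=\omega/\tau$. These two relations imply (9) and (10), which are all that the proof above used about the algorithm. ∎

### B.3: Proof of Proposition 1

On $\mathcal W=\mathcal Q\oplus\mathbb R\tilde q$, define the bilinear form
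$$\mathsf b(f,\,g+t\tilde q)=\langle f,K_\lambda(g+tq^\pi)\rangle_\xi,\qquad f\in\mathcal W,\ g\in\mathcal Q,\ t\in\mathbb R .$$
It is nondegenerate on both sides.

- If $\mathsf b(\cdot,g+t\tilde q)=0$, then $g+tq^\pi=0$, by density of $\mathcal Q$ and invertibility of $K_\lambda$. The function $q^\pi(\cdot,\texttt{left})$ is a positive constant, so $q^\pi\notin\mathcal Q$. Hence $t=0$ and $g=0$.
- If $\mathsf b(f,\cdot)=0$, the finite signed measure $h\mapsto\langle f,K_\lambda h\rangle_\xi$ annihilates all Gaussian translates on each action. It therefore vanishes, and so $f=0$.

Every finite-dimensional subspace of $\mathcal W$ lies in one on which $\mathsf b$ is nonsingular. To see this, let $f$ and $g$ be nonzero left and right null vectors of the subspace. Adjoin some $w$ with $\mathsf b(f,w)\neq0$ and $\mathsf b(w,g)\neq0$. The dimension rises by one and the rank by two, so finitely many such steps suffice.

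Start from $\mathcal V_0=\{0\}$. Given $\mathcal V_{n-1}$, choose a nonsingular space $\mathcal U\oplus\mathbb R\tilde q$, where $\mathcal U\subset\mathcal Q$ contains $\mathcal V_{n-1}$ and the $n$-th feature. By Lemma 2, $Q_{\theta_L}\to\tilde q$ and $K_\lambda Q_{\theta_L}\to K_\lambda q^\pi$ in $L^2(\xi)$.

The system (3) on $\mathcal U+\mathbb RQ_{\theta_L}$ therefore converges to the nonsingular system $\mathsf b(f,Q)=\mathsf b(f,\tilde q)$, whose solution is $\tilde q$. For large $L$ it is nonsingular, and its solution is within $1/n$ of $\tilde q$. Take this space as $\mathcal V_n$. ∎

## Appendix C: Proofs of Theorems 1 and 3

### C.1: Sufficiency in Theorem 1

Suppose $K_\lambda$ is bounded on $L^2(\xi)$ and $\|q^\pi\|_\infty\le V\le\infty$. By Assumption 3, there are $\theta_T^\circ$ with $\|\theta_T^\circ\|=o(\sqrt{\tau_T})$ and $Q_{\theta_T^\circ}\to q^\pi$ in $L^2(\xi)$. Hence $\mathcal E_T\to0$.

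Put $g_T=\bar Q_T-q^\pi$, so that $\Delta_{\bar\theta_T}=-K_\lambda g_T$. Use (9), and take $y=\bar\theta_T-\theta_T^\circ$ in (10). This gives, almost surely,
$$|\langle g_T,K_\lambda g_T\rangle_\xi|\le o(1)\,(1+\|g_T\|_\xi).\tag{15}$$
If $\lambda=1$, then $K_\lambda=I$. If $\gamma^2\rho<1$, then $\|I-K_\lambda\|_\xi<1$ by (2). In either case the left side of (15) is at least a positive multiple of $\|g_T\|_\xi^2$. Thus $g_T\to0$. ∎

### C.2: Proof of Theorem 3

By (2), $K_\lambda$ is bounded. So $\mathcal E_T\to0$ and (15) holds. By (9), $g_T$ differs by $o(1)$ in $L^2(\xi)$ from the uniformly bounded functions $g_T'=\mathrm{clip}(\bar Q_T)-q^\pi$.

Any weak limit point $g$ of $g_T$ is therefore essentially bounded. Applying (10) with fixed $y$, and then Assumption 3, gives $K_\lambda g=0$. Hence $g=0$. Since the $g_T'$ are uniformly bounded, $\mathbb E_\xi[wg_T']\to0$ for every $w\in L^1(\xi)$. This proves (I).

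Under the hypothesis of (II), it follows that $P^\pi g'_T\to0$ almost everywhere, and hence in $L^2(\xi)$. By (1), $K_\lambda g_T-g_T\to0$. Now (15) gives $g_T\to0$. ∎

### C.3: Necessity in Theorem 1

Let $\lambda<1$. If $\gamma^2\rho>1$, Theorem 2 and (8) show that GES(λ) is inconsistent. It remains to treat $\gamma^2\rho=1$. We use the dynamics of Example 1 with $\Lambda=\rho$ and $k=m=1$, and construct new features. Conditions (6) are not needed here.

**Step 1: nearly null functions.** Let $h_j$ vanish on `left`, and set
$$h_j(x,\texttt{right})=j^{-1/2}|x|^{1/2}\,\mathbf 1\{\Lambda^j\le|x|<\Lambda^{2j}\}.$$
Since $d$ is the Cauchy density, $\|h_j\|_\xi$ tends to a positive limit, which we call $4a$. Also $h_j\to0$ weakly.

As $\gamma\Lambda^{1/2}=1$, the `right` component of $(I-\gamma P^\pi)h_j$ cancels except at the two ends of the range of $|x|$. Its norm is $O(j^{-1/2})$. The `left` component tends to $0$ by weak convergence. Hence $\|K_\lambda h_j\|_\xi\to0$.

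**Step 2: bad finite feature sets.** By (2), $\|I-K_\lambda\|_\xi\le1$. So $2\langle g,K_\lambda g\rangle_\xi\ge\|K_\lambda g\|_\xi^2>0$ for every bounded $g\ne0$. Every finite, linearly independent family of bounded features therefore has a nonsingular key matrix.

Suppose such a family spans a space $\mathcal U$ with $q^\pi\notin\mathcal U$. By Step 1, the system (3) on $\mathcal U+\mathbb R(q^\pi+h_j)$ converges to the system on $\mathcal U+\mathbb Rq^\pi$. Its solution is thus $q^\pi+h_j+o(1)$. For large $j$, this solution has error above $3a$, and the enlarged span still excludes $q^\pi$.

**Step 3: one feature map.** We add features in stages. At stage $n$, first append a bounded function within $1/n$ of the $n$-th member of a dense sequence in $L^2(\xi)$. Choose it outside the span of $q^\pi$ and the earlier features. Then append $q^\pi+h_j$ as in Step 2. Scale both new features by a small positive factor.

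For this finite feature map, $\Pi\Delta_\theta=0$ at the TD fixed point. So $\mathcal E_T\to0$, and (10) gives $A\bar\theta_T+b\to0$. The output therefore converges to the fixed point. Choose $T_n>T_{n-1}$ at which its error exceeds $2a$ with probability at least $1/2$.

At a fixed time, the output is a polynomial in kernel values and bounded data. We can therefore make all later scaling factors so small that the output at time $T_n$ changes by at most $a$, uniformly over states and trajectories. We can also keep $\|\phi\|\le1$.

The final feature map satisfies Assumptions 2 and 3, and
$$\mathbb P\big(\|\bar Q_{T_n}-q^\pi\|_\xi>a\big)\ge\tfrac12\qquad\text{for every }n .$$
So GES(λ) is not consistent. ∎

## References

- Amortila, Jiang and Szepesvári (2023). The optimal approximation factors in misspecified off-policy value function estimation. ICML.
- Benveniste, Métivier and Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
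- Berry and Lewis (1980). On the Weierstrass–Mandelbrot fractal function. *Proc. R. Soc. A*.
- Bertsekas and Yu (2009). Projected equation methods for approximate solution of large linear systems. *J. Comput. Appl. Math.*
- Blanchard (1979). Backward and forward solutions for economies with rational expectations. *Amer. Econ. Rev.*
- Chen and Qi (2022). On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.
- Duan, Wang and Wainwright (2021). Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002.
- Ebrahimi Kahou, Yu, Perla and Pleiss (2024). How inductive bias in machine learning aligns with optimality in economic dynamics. arXiv:2406.01898.
- Farahmand, Ghavamzadeh, Szepesvári and Mannor (2016). Regularized policy iteration with nonparametric function spaces. *JMLR*.
- Kolter (2011). The fixed points of off-policy TD. NeurIPS.
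- Koppel, Warnell, Stump, Stone and Ribeiro (2017). Policy evaluation in continuous MDPs with efficient kernelized gradient temporal difference. arXiv:1709.04221.
- Liu, Chen and Zhang (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR*.
- Liu, Liu, Ghavamzadeh, Mahadevan and Petrik (2015). Finite-sample analysis of proximal gradient TD algorithms. UAI.
- Mahadevan, Chen, Liu and Zhang (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.
- Nemirovski, Juditsky, Lan and Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*
- Steinwart, Hush and Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*.
- Touati, Bacon, Precup and Vincent (2018). Convergent Tree Backup and Retrace with function approximation. ICML.
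- Tsitsiklis and Van Roy (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*.
- Wang, Herbert and Gao (2023). Fractal landscapes in policy optimization. NeurIPS.
- Wendland (2005). *Scattered Data Approximation*. Cambridge University Press.
- Yang, Zheng, Zhang, Zheng, Li and Pan (2021). On convergence of Gradient Expected Sarsa(λ). AAAI; arXiv:2012.07199.
- You, Molu and Abraham (2025). Is Bellman equation enough for learning control? arXiv:2503.02171.
- Yu (2017). On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652.
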